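# Gradient descent learns nearly orthogonal ReLU teacher networks in polynomial time

Claude

*Autonomous unpublished manuscript*

## Abstract

The Gaussian population loss of a shallow ReLU network can have spurious local minima at every student width. We prove that training from a random initialization nevertheless learns a large class of teacher networks with polynomial width, time and sample size. The teacher has up to $d^\delta$ nearly orthogonal features in dimension $d$, where $\delta>0$ is an absolute constant, and arbitrary output weights in $[-1,1]$. The student is a plain ReLU network with fixed output weights of random sign and a Gaussian first layer. Gradient descent on the squared loss, with a small constant weight decay, reaches population loss $d^{-2\delta}$ and aligns student neurons with the individual teacher features. If the teacher weights have nearly equal magnitudes, no weight decay is needed. For orthonormal features, padding the input gives any accuracy $\varepsilon$ at a cost polynomial in $1/\varepsilon$. The proof shows that a wide network builds its own skip connection: most neurons barely move and absorb the components of degree at most two, while a polynomially small fraction escapes to the teacher features.

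## 1 Introduction

If a small network generates the labels, does gradient descent on a wide network learn it efficiently? For shallow ReLU networks with Gaussian inputs, much of the theory approaches this question through the loss landscape. Safran & Shamir (2018) found spurious local minima for orthonormal teachers and observed experimentally that wider students avoid them. Zimmermann et al. (2026) showed that spurious minima can persist at every width, and that a linear skip removes those with non-negative weights when the teacher is positive and planar. They end by asking about gradient-based dynamics.

The obstacle to a dynamical analysis is that a ReLU has large components of degree zero, one and two. These dominate the gradient and couple all student neurons, yet in general they do not identify the teacher features. That information first appears in degree four, where the signal at a random direction is very weak. Existing guarantees therefore treat very few neurons, start near the solution, allow exponential resources, or change the activation or the algorithm.

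We follow the unmodified trajectory from a Gaussian initialization. At a suitable output scale, the two kinds of components are learned by two different populations of neurons.

### 1.1 Our Contributions

- *Main result:* Gradient flow with weight decay learns every teacher with $m\le d^\delta$ nearly orthogonal features and output weights in $[-1,1]$, at polynomial width and in polynomial time (Theorem 5). This covers independent random features with high probability. The weights may have any signs and any ratios.

- *Feature learning:* The student recovers the teacher neuron by neuron. Each teacher weight is reproduced by a group of student neurons aligned with the line of its feature (Theorem 5).

- *Training without regularization:* If the teacher weights have nearly equal magnitudes, the same conclusions hold without weight decay (Theorem 6). This includes the teacher of Safran & Shamir in high dimension.

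- *Finite sample consequence:* Both results hold for full-batch gradient descent with polynomially many steps and noisy samples (Theorem 9). Padding the input gives any prescribed accuracy for any teacher with orthonormal features (Corollary 10).

### 1.2 Related Work

**Teacher–student landscapes.** The effect of width on particular spurious minima is studied by Safran et al. (2021), Arjevani & Field (2022) and Huang et al. (2026). We use the kernel of Cho & Saul (2009) and express the loss and its gradient through one residual function, as Zimmermann et al. (2026) do.

**Dynamics for ReLU teachers.** Xu & Du (2023) prove global convergence for one teacher neuron. Tinaz et al. (2026) treat a linear target, and Li et al. (2026) treat two neurons. For many neurons, Zhong et al. (2017) and Zhou et al. (2021) prove local convergence. The global results of Chizat & Bach (2018), Akiyama & Suzuki (2021) and Zhou & Ge (2024) give no width bound polynomial in the teacher width.

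The closest result is due to Li, Ma & Zhang (2020). They analyze truncated gradient descent for an absolute-value teacher with orthonormal features and positive, comparable weights, and obtain a loss polynomially below that of kernel methods. The picture that low degrees are fitted first, after which rare well-aligned neurons grow through the fourth-order signal, is theirs. They allow $m=d$, which Theorem 5 does not. Our result needs no truncation and allows ReLU teachers, signed and arbitrarily unbalanced weights, and inexact orthogonality. It also gives total error $o(1)$ for teacher weights of order one.

**Other activations and algorithms.** Ren et al. (2025) learn many orthogonal features for activations without components of degree one and two, and Ben Arous et al. (2025) treat quadratic activations. Ge et al. (2018) redesign the loss, and Damian et al. (2022) train layer by layer. The nearly static neurons in our proof are in the lazy regime of Chizat et al. (2019). Linearized networks of polynomial size essentially fit polynomials of bounded degree (Ghorbani et al., 2021), so these neurons alone would leave a constant error.

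## 2 Preliminaries

Throughout, $X\sim\mathcal N(0,I_d)$ and $|\cdot|$ is the Euclidean or Frobenius norm. The absolute constant $\delta>0$ is sufficiently small, and $d$ exceeds an absolute constant $d_\star$. We write $\mathrm{Av}_J=\frac1n\sum_{i\in J}$ and omit $J$ when it contains all student units.

**Definition 1 (Networks).** A teacher network
$$f^*(x)=\langle b,x\rangle+\sum_{k=1}^m a_k[\langle v_k,x\rangle]_+$$
is *admissible* if $m\le d^\delta$, $|b|\le m$, $|a_k|\le1$, and the $v_k$ are unit vectors with $|\langle v_k,v_l\rangle|\le d^{-1/4}$ for $k\ne l$. The student network is
$$f_V(x)=\frac Dn\sum_{i=1}^n o_i[\langle V_i,x\rangle]_+,\qquad D=d^{3/2},\qquad n\ge d^{30}.$$
The signs $o_i\in\{\pm1\}$ are uniform and stay fixed. The trained weights start at $V_i^0\sim\mathcal N(0,I_d/d)$. All these variables are independent.

**Definition 2 (Loss and training).** The loss is $\mathscr L(V)=\frac12\mathbb E(f_V(X)-f^*(X))^2$. *Gradient flow* with weight decay $\lambda\ge0$ is any solution of
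$$\dot V_i=-\frac{2\pi n}{D}\nabla_{V_i}\mathscr L-\lambda V_i,$$
with Clarke subgradients where $V_i=0$. The prefactor only fixes the unit of time.

**From the loss to one residual.** Put $k_V(U)=2\pi\,\mathbb E\big[[\langle V,X\rangle]_+[\langle U,X\rangle]_+\big]$. For unit vectors with inner product $\rho$, this equals (Cho & Saul, 2009)
$$K(\rho)=\tfrac\pi2\rho+\rho\arcsin\rho+\sqrt{1-\rho^2}=1+\tfrac\pi2\rho+\tfrac12\rho^2+\Psi(\rho).$$
Here $\Psi(\rho)=\rho^4/24+\cdots$ is an even power series with positive coefficients. Let $\mathcal H$, with norm $\|\cdot\|$, be the reproducing kernel Hilbert space of $K$ on the sphere. We extend its elements to $\mathbb R^d$ by positive homogeneity of degree one. The *residual*
$$F=D\,\mathrm{Av}[o_ik_{V_i}]-F^*,\qquad F^*=k_b-k_{-b}+\sum_ka_kk_{v_k},$$
satisfies
$$4\pi\mathscr L=\|F\|^2,\qquad \frac{2\pi n}{D}\nabla_{V_i}\mathscr L=o_i\nabla F(V_i).\tag{1}$$

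Split $\mathcal H=\mathcal L\oplus\mathcal U$ into spherical harmonics of degree at most two and of even degree at least four. Let $\psi_V$ be the projection of $k_V$ onto $\mathcal U$, so that $\psi_{xV}=|x|\psi_V$ for real $x$. On the sphere, each $q\in\mathcal L$ has the form $q(w)=q_0+\langle\ell,w\rangle+w^\top Qw$ with $Q$ symmetric and traceless. Set
$$|q|_*^2=q_0^2+|\ell|^2+|Q|^2/d .$$

**Lemma 3 (The residual space).** The following hold with absolute constants.

(a) $\|\partial_zk_V\|\le C|z|$ and $\|\partial_zk_V-\partial_zk_U\|\le C|z|\,\big|V/|V|-U/|U|\big|^{1/2}$. In particular, $|\nabla H|\le C\|H\|$ for $H\in\mathcal H$.

(b) For unit vectors $e,w$, we have $\psi_e(w)=\Psi(\langle e,w\rangle)-\alpha_0-\alpha_2\langle e,w\rangle^2$, where $|\alpha_0|\le Cd^{-2}$ and $|\alpha_2|\le C/d$.

(c) For $q\in\mathcal L$, we have $\|q\|^2=(1+o(1))q_0^2+\frac2\pi|\ell|^2+(\frac12+\alpha_2)^{-1}|Q|^2$. Hence $c|q|_*\le\|q\|\le C\sqrt d\,|q|_*$.

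The proof is in Appendix A.1.

## 3 Properties of the Initialization

One property of the initialization drives the analysis: a residual of high degree exerts almost no force on most units until they have moved. Put $R=d^{-1/2+\delta}$.

**Proposition 4 (Most units are typical).** With probability $1-O(d^{-2})$, the following holds simultaneously for all $h\in\mathcal U$ and $q\in\mathcal L$. All but a fraction $d^{-6}$ of the units $i$ satisfy, for every $V\neq0$,
$$|\nabla h(V)|\le C\|h\|\,(R+|V-V_i^0|)^3,\qquad |\nabla q(V)|\le C\sqrt d\,|q|_*\,(R+|V-V_i^0|).\tag{2}$$

We call these units *typical* for $(h,q)$. Because the statement is uniform, it applies to residuals produced by training. The proof (Appendix A.2) uses hypercontractivity up to degree six and the near-orthogonality of the initial weights for the remaining degrees.

## 4 Convergence for Nearly Orthogonal Teacher Networks

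Put $T_1=3d/(5\log d)$.

**Theorem 5 (Main Result).** Let the teacher network be admissible, and let $\lambda=d^{-1-5\delta}$ and $T=d^{1+2\delta}$. With probability at least $1-1/d$, gradient flow satisfies:

1. $\mathscr L(V(T))\le d^{-2\delta}$.
2. For each $k$ there is a set $E_k$ of units whose sign is that of $a_k$ and whose weights $V_i(T)$ lie within angle $d^{-1/6}$ of the line $\mathbb Rv_k$, such that
$$\Big|\frac Dn\sum_{i\in E_k}|V_i(T)|-|a_k|\Big|\le2d^{-2\delta}.$$

**Theorem 6 (No weight decay).** There is an absolute constant $A_1$ with the following property. If the admissible teacher has $1-\delta\le|a_k|\le1$ for all $k$, then the conclusions of Theorem 5 hold with $\lambda=0$ and $T=(1+A_1\delta)T_1$.

We call these two settings *regime I* and *regime II*. Both theorems follow from a statement that also tolerates small errors in the gradient.

**Definition 7 (Approximate flows).** For a Lipschitz curve $V(t)$ starting at $V^0$, put
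$$F_t=D\,\mathrm{Av}[o_ik_{V_i(t)}]-e^{\lambda t}F^*.$$
The curve is an *approximate flow* if, for almost every $t\le T$ with $\sup_{t'\le t}\|F_{t'}\|\le d^{2\delta}$, all units satisfy
$$|\dot V_i|\le d^{3\delta},\qquad\text{and}\qquad |\dot V_i+o_i\nabla F_t(V_i)|\le d^{-4}\ \text{ whenever }|V_i|\ge1/d .$$

**Proposition 8 (Approximate flows learn the teacher).** In either regime, with probability $1-O(d^{-2})$, every approximate flow satisfies $\|F_T\|\le d^{-\delta}$. It also satisfies conclusion 2 of Theorem 5, with $e^{\lambda T}|a_k|$ in place of $|a_k|$ and with error $\frac32d^{-2\delta}$.

If $V(t)$ is a gradient flow, then $e^{\lambda t}V(t)$ is an approximate flow by (1) and homogeneity. Its residual is $e^{\lambda t}$ times the original one, so Theorems 5 and 6 follow. In these variables, weight decay acts as a slowly growing teacher.

The proof of Proposition 8 (Appendix A.3) rests on three observations.

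*The bulk acts as a skip connection.* The units that stay near their initialization fit degrees zero and one at rate $D$, degree two at rate $D/d$, and degree four at rate $D/d^3$. Since $d\ll D\ll d^2$, they remove the low degrees almost instantly and leave degree four intact for a time of order $d$.

*Rare units escape.* Let $r_k$ be the part of $|a_k|$ not yet learned. The $k$-th coordinate of a unit with the correct sign approximately follows $\dot x=r_kx^3/6$. From $x=g/\sqrt d$, this blows up when $\int r_k\,dt=3d/g^2$, after which the unit grows along the teacher line. A fraction of about $d^{-5/2}$ of the units suffices to fit the teacher unit. This corresponds to $g^2\approx5\log d$ and explains $T_1$. Units with two such coordinates are too rare to matter.

*A positive residual keeps escaping units aligned.* As long as $r_k$ dominates the remaining errors, it holds the escaping units near their line. In regime I, weight decay keeps $r_k$ above that level. In regime II, all features are learned before any $r_k$ falls to it.

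## 5 Finite sample consequence

Let $x_1,\dots,x_N$ be independent standard Gaussian inputs. Let the labels $y_j$ be $f^*(x_j)$ plus i.i.d. centered noise of variance at most one, independent of the inputs. Gradient descent on $\widehat L=\frac1{2N}\sum_j(f_V(x_j)-y_j)^2$ is
$$V_i\leftarrow(1-\eta\lambda)V_i-\eta\,\frac{2\pi n}{D}\nabla_{V_i}\widehat L ,$$
where the derivative of the ReLU at zero is taken to be zero.

**Theorem 9 (Empirical gradient descent).** Let $N\ge d^{30}$ and $\eta\le d^{-10}$, with $T/\eta$ an integer. In either regime, with probability at least $1-1/d$, the iterate after $T/\eta$ steps satisfies both conclusions of Theorem 5.

The proof (Appendix A.4) shows that the rescaled iterates form an approximate flow.

**Corollary 10 (Arbitrary accuracy).** Let $f^*(x)=\sum_{k\le m}a_k[\langle v_k,x\rangle]_+$ have orthonormal features in $\mathbb R^{d_0}$ and $|a_k|\le1$, and let $0<\varepsilon<1$. Append independent Gaussian coordinates to the inputs, up to dimension
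$$d=\max\{d_\star+1,\ d_0,\ \lceil(m/\varepsilon)^{1/\delta}\rceil\}.$$
Then gradient descent reaches population loss at most $\varepsilon$ with probability at least $1-1/d$. The width, the sample size and the number of steps are polynomial in $d_0$ and $1/\varepsilon$.

Indeed, the padded teacher is admissible and $d^{-2\delta}\le\varepsilon$. The corollary allows $m=d_0$.

## 6 Conclusion and Limitations

A plain ReLU network can learn many signed features efficiently without an explicit skip connection, because its nearly static units supply one.

The exponents are far from practical, and $\delta$ is small and unspecified. Only the first layer is trained, at a specific output scale. At fixed $d$ we obtain loss $d^{-2\delta}$ and do not prove convergence to zero. Our results concern trajectories and say nothing about the landscape conjecture of Zimmermann et al. (2026). Natural next questions are whether the conclusions hold for all well-conditioned teachers, at width close to $m$, and for unequal weights without weight decay.

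## A Proofs

The subsections follow Sections 2–5. We use three standard facts.

- **(F1)** A polynomial $p$ of degree at most $j$ in Gaussian variables satisfies $\|p\|_{L^2}\le C_j\|p\|_{L^1}$ and $\mathbb P(|p|>v\|p\|_{L^2})\le\exp(-c_jv^{2/j})$ for $v\ge2$ (Janson, 1997, Chapters 5–6).
- **(F2)** Let $\mathcal C$ be a class of sets of VC dimension at most $v$, and let $g\in L^2$. For $N$ i.i.d. samples, the supremum over $S\in\mathcal C$ of the deviation of the sample mean of $g1_S$ has expectation at most $C\|g\|_{L^2}\sqrt{v/N}$ (van der Vaart & Wellner, 1996, Sections 2.6 and 2.14).
- **(F3)** If $K=K'+K''$ with both kernels positive semidefinite, every $H\in\mathcal H$ is a sum of elements of the two corresponding spaces, each of norm at most $\|H\|$ (Aronszajn, 1950).

### A.1 Auxiliary Lemmas

**Proof of Lemma 3.** The map $k_V\mapsto\sqrt{2\pi}[\langle V,X\rangle]_+$ extends to an isometry from $\mathcal H$ into $L^2$. It sends $\partial_zk_V$ to $\sqrt{2\pi}\,1_{\langle V,X\rangle>0}\langle z,X\rangle$. Two such indicators differ on a double wedge, on which $\langle z,X\rangle^2$ integrates to at most $C|z|^2$ times the opening angle. This proves (a).

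By rotation invariance, the spaces of spherical harmonics are orthogonal in $\mathcal H$. For uniform $w$ and $\rho=\langle e,w\rangle$, we have $\mathbb E\rho^{2j}\asymp d^{-j}$ and $\mathrm{Var}(\rho^2)\asymp d^{-2}$. Since $\Psi$ is even and $0\le\Psi\le\rho^4$, its projection onto degrees at most two is $O(d^{-2})+\alpha_2(\rho^2-1/d)$ with $\alpha_2=O(1/d)$. This proves (b). The reproducing kernel of $\mathcal L$ is therefore
$$1+O(d^{-2})+\tfrac\pi2\rho+(\tfrac12+\alpha_2)(\rho^2-1/d),$$
which gives (c). ∎

### A.2 Properties of the Initialization

**Proof of Proposition 4.** With probability $1-O(d^{-2})$, the following three statements hold.

1. At most a fraction $d^{-7}$ of the units have $\big||V_i^0|-1\big|>R$.
2. At most a fraction $d^{-20}$ of the pairs $(i,i')$ have $|\langle V_i^0,V_{i'}^0\rangle|>R$.
3. For every traceless symmetric tensor $\Theta$ of order $j\le6$ and every $1\le l\le j$, at most a fraction $d^{-7}$ of the units have $|\Theta[(V_i^0)^{\otimes l}]|>R^l|\Theta|$.

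The first two follow from Gaussian tail bounds and Markov's inequality. For the third, $\mathbb E|\Theta[(V_i^0)^{\otimes l}]|^2=l!\,d^{-l}|\Theta|^2$, so by (F1) a given unit fails with probability at most $\exp(-cd^{2\delta})$. The failure sets are positivity sets of polynomials of degree at most $12$. By (F2), their uniform sampling error has expectation at most $C\sqrt{d^{12}/n}\le Cd^{-9}$. Markov's inequality now gives statement 3.

Discard the units in statement 1. By Lemma 3, it suffices to prove (2) for $|V-V_i^0|\le1/40$. With $w=V/|V|$,
$$\nabla q(V)=\ell+2Qw+(q_0-w^\top Qw)w .\tag{3}$$
The bound for $q$ thus follows from statement 3 with $\Theta=Q$.

Now let $\|h\|=1$. Let $K''$ consist of the terms of degree at least eight in the power series of $K$, and write $h=h'+h''$ by (F3).

*The polynomial part.* On the sphere, $h'(w)=\sum_{j\in\{0,2,4,6\}}\Theta_j[w^{\otimes j}]$ with traceless $\Theta_j$. The $j$-th term has $L^2$ norm comparable to $d^{-j/2}|\Theta_j|$. The eigenvalue of $K-K''$ on harmonics of degree $j$ is at most $K(1)$ divided by their number, hence $O(d^{-j})$. Thus $|\Theta_4|,|\Theta_6|\le C$.

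In degrees zero and two, $h'$ cancels $h''$. All eigenvalues of the non-negative kernel $K''$ are at most its mean, which is $O(d^{-4})$. Hence $|\Theta_0|\le Cd^{-2}$ and $|\Theta_2|\le C/d$. Expanding around $V_i^0$ and using statement 3 gives, for $j\geq2$,
$$|\Theta_j[V^{\otimes(j-1)}]|\le C|\Theta_j|(R+|V-V_i^0|)^{j-1}.$$
Since $|V|\asymp1$ and $1/d\le R^2$, this proves (2) for $h'$ outside a fraction $O(d^{-7})$ of the units.

*The tail.* Fix $\varrho=2^jR\le1/20$ with $j\ge0$. Let $J$ be the set of units for which $\partial_{z_i}h''(U_i)>C'\varrho^3$ for some unit vector $z_i$ and some $U_i$ with $|U_i-V_i^0|\le\varrho$. The reproducing property gives
$$C'^2\varrho^6\le|J|^{-2}\sum_{i,i'\in J}\langle\partial_{z_i}k''_{U_i},\partial_{z_{i'}}k''_{U_{i'}}\rangle ,$$
where $k''$ and the inner product belong to $K''$. Each summand is a mixed second derivative of $|U||U'|K''(\rho)$. It is always bounded by Lemma 3(a), and it is $O(\rho^6)$ when $|\rho|\le\frac12$. Outside the pairs in statement 2, we have $|\rho|\le5\varrho$.

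If $|J|\ge nd^{-7}$, the right side is therefore at most $C(\varrho^6+d^{-6})\le2C\varrho^6$. This is impossible for a large absolute $C'$. A union over the $O(\log d)$ values of $\varrho$ finishes the proof. ∎

### A.3 Convergence for Nearly Orthogonal Teacher Networks

We choose absolute constants $A_0,A_1,A$ in this order, then $\delta$, and finally $d_\star$. Constants $C,c,C_1$ may depend on $A_0$, but not on $A_1$, $A$ or $\delta$. We write $x\lesssim y$, or $x=\tilde O(y)$, if $|x|\le d^{C'\delta}y$ with $C'$ independent of $\delta$. A fixed negative power of $d$ thus absorbs any factor $\tilde O(1)$.

**Proof of Proposition 8.** The proof is a continuity argument. Step 2 states its hypotheses, and Steps 3–8 improve each of them strictly.

**Step 1 (Reference trajectories).** Symmetric orthogonalization gives orthonormal vectors $e_1,\dots,e_m$ with $|e_k-v_k|\le md^{-1/4}$. Write $V_{ik}=\langle V_i,e_k\rangle$ and $g_{ik}=\sqrt d\,V_{ik}^0$. Let $\sigma_k\in\{\pm1\}$ satisfy $a_k=\sigma_k|a_k|$.

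Coordinate $k$ of unit $i$ is *critical* if $o_i=\sigma_k$ and $g_{ik}^2>\frac92\log d$. The unit is *regular* if $\big||V_i^0|-1\big|\le R$, $\max_kg_{ik}^2\le20\log d$, and at most one coordinate is critical. Let $I_k$ be the set of regular units with critical coordinate $k$, and $I_0$ the set of regular units with none.

For parameters $|\Lambda_k|\le10^{-3}$ and $0\le\tau_k^\pm\le1.02\,T_1$, define $\bar V_i$ by replacing the first $m$ coordinates of $V_i^0$ with
$$\bar V_{ik}=e^{o_i\Lambda_k}\,V_{ik}^0\,\Big(1-\tfrac13o_i\sigma_k\tau_k^{o_i}(V_{ik}^0)^2\Big)^{-1/2}.\tag{4}$$
For a non-critical coordinate of a regular unit, the bracket lies in $[0.08,5.1]$. For such coordinates,
$$\tfrac13|V_{ik}^0|\le|\bar V_{ik}|\le4|V_{ik}^0|,\qquad |\bar V_{ik}-V_{ik}^0|\le C\Big(|\Lambda_k|+\frac{g_{ik}^2}{\log d}\Big)|V_{ik}^0|.\tag{5}$$
On the event $i\in I_0$, the law of $(V_i^0,\bar V_i)$ is invariant under the group $\mathcal G$ generated by the sign changes of the $e_k$ and the orthogonal maps of their complement.

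We work on the event of Proposition 4, intersected with the following events.

- **(S1)** $\|D\,\mathrm{Av}[o_ik_{V_i^0}]\|\le1/d$ and $\mathrm{Av}|V_i^0|\le2$. At most a fraction $d^{-4}/2$ of the units are irregular.
- **(S2)** For all $k$ and $v$, the fraction of units with $o_i=\sigma_k$ and $g_{ik}^2\ge v$ is within $d^{-7}$ of its expectation. In particular, $|I_k|\le nd^{-9/4}$ for $k\ge1$.
- **(S3)** For all parameters in (4) and every monomial $p_i$ of degree at most six in the coordinates of $V_i^0$, $\bar V_i$ and $\bar V_i/|\bar V_i|$, the average $\mathrm{Av}_{I_0}[p_i]$ is within $d^{-12}$ of its expectation.

Each has probability $1-O(d^{-2})$. For (S1), use second moments and the fact that a unit is irregular with probability $\tilde O(d^{-9/2})$. For (S2), use (F2). For (S3), the monomials are bounded and $C$-Lipschitz in each of the $3m$ parameters, so Hoeffding's inequality on a grid of mesh $d^{-14}$ suffices.

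**Step 2 (Decomposition of the residual).** Call $k$ *active* if $|a_k|\ge d^{-3\delta}$. For active $k$ put
$$M_k=D\,\mathrm{Av}_{I_k}(|V_{ik}|-\sqrt d)_+ ,$$
and put $M_k=0$ otherwise. Define
$$r_k=e^{\lambda t}|a_k|-M_k,\qquad \tau_k(t)=\int_0^tr_k,\qquad s(t)=\min\{1,T_1/t\}.$$
Let $p_k\in\mathcal L$ be the function $\langle e_k,w\rangle^2-1/d$. Write
$$F_t=\bar F+B+h,\qquad \bar F=\sum_k\big(\mu_kp_k-\sigma_kr_k\psi_{e_k}\big),$$
where $h\in\mathcal U$, and $B\in\mathcal L$ is orthogonal to all $p_k$. This determines $\mu_k$, $B$ and $h$. Put $\mu=\max_k|\mu_k|$.

Let $t^*\le T$ be maximal such that the following hold on $[0,t^*]$.

- **(H1)** $\|F_t\|\le d^{2\delta}$ and $\|h\|\le d^{-1/5}$.
- **(H2)** $r_k\le3s$ and $\tau_k\le1.01\,T_1$ for all $k$, and $r_k\ge d^{-A\delta}$ for active $k$.
- **(H3)** $\int_0^t|B|_*\le d^{-2/3}$.
- **(H4)** $\int_0^t(\mu-A_0s/d)_+\le d^{-1/7}$.

For $A\ge4$, they hold strictly at $t=0$ by (S1). All times below lie in $[0,t^*]$.

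Call a unit *good* if it is regular and is atypical for $(h,B)$ during a total time of at most $1/d$. By Proposition 4 and Markov's inequality, the other units form a fraction $\tilde O(d^{-4})$. Put
$$\xi_i=d^{-4}+Cd^{2\delta}1_{i\text{ atypical}},\qquad u=\sqrt d\,|B|_*+(\mu-A_0s/d)_+,\qquad \kappa=\mu+\frac{s\log d}{d}.$$
Let $\gamma=\delta$ in regime I and $\gamma=1/\log d$ in regime II. Then $\int_0^Ts\le2\gamma d$, and for good units
$$\int\xi_i\lesssim d^{-1},\qquad\int u\le2d^{-1/7},\qquad\int\kappa\le C\delta\log d.\tag{6}$$

**Step 3 (Units follow their reference trajectories).** Define
$$G_t(V)=\sum_k\Big(\beta_k\langle V,e_k\rangle+\tfrac16\sigma_kr_k\langle V,e_k\rangle^3\Big)e_k,\qquad\beta_k=-2\mu_k-2\alpha_2\sigma_kr_k .$$
Suppose that $|V|-1$ and all $\langle V,e_k\rangle$ are $\tilde O(d^{-1/2})$. Lemma 3(b), formula (3) and the expansion of $\Psi$ then give
$$-\nabla\bar F(V)=G_t(V)+\tilde O(\kappa/d).\tag{7}$$
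The solution of $\dot{\bar V}_i=o_iG_t(\bar V_i)$ starting at $V_i^0$ is (4), with $\Lambda_k=\int\beta_k$ and $\tau_k^\pm=\int r_ke^{\pm2\Lambda_k}$. By (H2) and (H4),
$$|\Lambda_k|\le C\gamma,\qquad\tau_k^\pm=(1+O(\gamma))\tau_k ,\tag{8}$$
so these parameters lie in the allowed range.

Put $\vartheta=d^{-(A+1)\delta}$ and $\nu=R/\vartheta$. For $i\in I_k$ with $k\ge1$, let $t_i$ be the first time at which $|\bar V_{ik}|=\nu$. For $i\in I_0$, put $t_i=\infty$. If $k$ is inactive, then $\tau_k\le2d^{1-\delta}$, so again $t_i=\infty$.

Let $i$ be good, $t\le t_i$ and $\Delta_i=V_i-\bar V_i$. As long as $|\Delta_i|\le d^{-1/2}$, equations (2) and (7) give
$$|\dot\Delta_i|\le(C\kappa+r_k\bar V_{ik}^2)|\Delta_i|+\tilde O\big(\kappa/d+d^{-17/10}+|B|_*\big)+\xi_i .$$
The term $r_k\bar V_{ik}^2$ occurs only for a critical coordinate $k$. By the equation for $\bar V_i$, its integral is at most $6\log(\nu/|V_{ik}^0|)+1$. The Grönwall factor is therefore $\tilde O(1)$, and
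$$|\Delta_i|\lesssim d^{-2/3}\qquad(t\le t_i).\tag{9}$$
In particular, good units in $I_0$ satisfy $|V_i-V_i^0|\le R$.

**Step 4 (Escape and alignment).** Fix a good unit $i\in I_k$ with $t_i\le t^*$, and drop the index $i$. Assume $V_k^0>0$; the other sign is symmetric. Write $V=xe_k+z$ with $z\perp e_k$, and put $\rho=x/|V|$. Let $\zeta$ be the norm of the projection of $V$ onto the span of the other $e_l$.

The gradient of $|V|\Psi(\rho)$ is $\chi(\rho)e_k+\omega(\rho)z/|V|$, where
$$\chi=\rho\Psi+(1-\rho^2)\Psi',\qquad\omega=\Psi-\rho\Psi' .$$
On $[0,1]$ we have $\rho^3/24\le\chi\le C\rho^3$ and $-C\rho^4\le\omega\le0$. For $t\ge t_i$, define $P$, $Y$ and $Z$ by
$$\dot V=r_k\chi e_k+r_k\omega\frac z{|V|}+P,\qquad Y=\nu+\int_{t_i}^tr_k\chi,\qquad Z=\int_{t_i}^t|P| .\tag{10}$$

We claim that $Z\le\vartheta Y$. While this holds, (9), $R=\vartheta\nu$ and $\omega\le0$ imply
$$|x-Y|\le2\vartheta Y,\qquad\zeta\le2\vartheta Y,\qquad|z|\le2+Z,\qquad|V-V^0|\le CY .$$
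Hence $|V|\asymp\max\{1,Y\}$ and $\rho\asymp\min\{1,Y\}$. The perturbation $P$ comes from the other teacher axes, from $h$, from the terms of degree at most two, and from the error in Definition 7. Using (2), we obtain
$$|P|\le C\Big[(\zeta/|V|)^3+d^{-1/5}\rho^3+(d^{-1}+u)\rho\Big]+\xi_i .\tag{11}$$
Since $\rho\ge c\nu$ and $r_k\ge d^{-A\delta}$, the terms without $u$ or $\xi_i$ are at most $C\vartheta^2\rho^3\le C\vartheta d^{-\delta}\dot Y$. Integrating and using (6) gives
$$Z\le C(\vartheta d^{-\delta}+d^{-1/7})Y+\tilde O(1/d)\le\vartheta Y/2 .$$
This proves the claim by continuity.

Once $Y\ge1$, we also have $(\zeta/|V|)^3\le C\vartheta^2(2+Z)/Y$. Then (11) yields
$$\dot Z\le\Big(\frac{2+Z}{2Y}+\tilde O(d^{-1/5})\Big)\dot Y+Cu+\xi_i .$$
Integrating the derivative of $(2+Z)/\sqrt Y$ gives $|z|\le C\sqrt Y+\tilde O(d^{-1/5})Y$.

Let $E_k(t)$ be the set of good units in $I_k$ with $|V_{ik}|>\sqrt d$. We call them *escaped*. They satisfy
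$$|z|/x\lesssim d^{-1/5},\qquad|P+\sigma_k\nabla h(V)|\le\tilde O(d^{-3/5})+Cu .\tag{12}$$
The second bound uses $|\nabla B|\le C\|B\|\le Cu$ and does not require typicality. All other good units in $I_k$ have $|z|<\sqrt d$.

We now count the escaped units. Since $\dot Y\ge c\,\dot\tau_k\min\{1,Y\}^3$, the clock $\tau_k$ advances by at most $C(\nu^{-2}+\sqrt d)=o(\gamma T_1)$ before $Y$ reaches $2\sqrt d$. From then on, the unit remains escaped. By (4) and (8), the time $t_i$ occurs when $\tau_k=3d/g_{ik}^2+O(\gamma T_1)$.

Put $\phi_k=|E_k|/n$. For a standard normal $g$, let $\bar\phi(\tau)=\frac12\mathbb P(\tau g^2\ge3d)$. By (S2),
$$\bar\phi(\tau_k-C\gamma T_1)-d^{-3}\le\phi_k\le\bar\phi(\tau_k+C\gamma T_1)+d^{-3}.\tag{13}$$

**Step 5 (The bulk controls the low degrees).** Let $\mathcal B$ be the set of good units in $I_0$, and write $\|\cdot\|_{\mathcal B}^2=\mathrm{Av}_{\mathcal B}|\cdot|^2$. The polynomial averages over $\mathcal B$ used below may be replaced by expectations over $I_0$. This follows from (S3) and the fact that only a fraction $\tilde O(d^{-4})$ of the units is not good; the resulting errors are smaller than the terms we retain.

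By (3), for $U,U'$ within distance $R$ of a regular $V_i^0$,
$$|\nabla q(U)-\nabla q(U')-2Q(U-U')|\le C\,\Xi_i|U-U'|,\tag{14}$$
where $\Xi_i=|q_0|+|QV_i^0|+R|Q|$ satisfies $\|\Xi_i\|_{\mathcal B}\lesssim|q|_*$. Formula (3) also gives $\mathbb E|\nabla q(V_i^0)|^2\asymp|q|_*^2$. Restricting to $I_0$ changes this expectation by only $\tilde O(d^{-5/4})|q|_*^2$.

By sign symmetry, the second-moment matrix of $\bar V_i-V_i^0$ is diagonal. By (5) and (8), its entries are at most $C\delta^2/d$. Together with (9) and (14), this gives
$$\|\nabla q(V_i)\|_{\mathcal B}\asymp|q|_*\qquad(q\in\mathcal L).\tag{15}$$

The units outside $\mathcal B$ form a fraction $\tilde O(d^{-9/4})$. They have speed $\tilde O(1)$ and satisfy $|\nabla q|\le C\sqrt d|q|_*$. Moreover, $\|\nabla h(V_i)\|_{\mathcal B}\lesssim d^{-17/10}$ by Proposition 4. Differentiating $F_t$ therefore yields
$$\frac1D\langle\dot F,q\rangle=-\mathrm{Av}_{\mathcal B}\big\langle\nabla q(V_i),\nabla(\bar F+B)(V_i)\big\rangle+\tilde O(d^{-17/10})|q|_* .\tag{16}$$
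The error includes the contribution $\tilde O(d^{-2})|q|_*$ of the factor $e^{\lambda t}$. We apply (16) three times.

*(a) The whole low-degree part.* Take $q=L:=B+\sum_k\mu_kp_k$. On $\mathcal B$ we have $|\nabla\psi_{e_k}|\lesssim d^{-3/2}$, so
$$\frac d{dt}\|L\|^2\le-cD|L|_*^2+\tilde O(Dd^{-3}).$$
By Lemma 3(c), it follows that
$$\|L\|\le Cm\,e^{-c\sqrt d\,t}+\tilde O(1/d),\qquad\int_0^t|L|_*^2\lesssim D^{-1}+td^{-3}.\tag{17}$$
Thus $\|F_t\|\le Cm$, which improves the first part of (H1). Put $t_0=d^{-1/3}$. Since $|B|_*\le|L|_*$, the integral of $|B|_*$ up to time $t_0$ is $\tilde O(d^{-11/12})$. For $t\ge t_0$, both $\|B\|$ and $\kappa$ are $\tilde O(1/d)$.

*(b) The part $B$.* Take $q=B$, and put $W=\|\Delta_i\|_{\mathcal B}$. By (7), we must estimate the average of
$$\langle\nabla B(V_i),G(V_i)-G(\bar V_i)\rangle+\langle\nabla B(V_i)-\nabla B(\bar V_i),G(\bar V_i)\rangle+\langle\nabla B(\bar V_i),G(\bar V_i)\rangle .$$

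- The first term contributes at most $C\kappa W|B|_*$, because $G$ is $C\kappa$-Lipschitz in this region.
- By sign symmetry and (5), the second-moment matrix of $G(\bar V_i)$ has operator norm at most $C\kappa^2/d$. By (14) and (9), the second term contributes at most $(C\kappa W+\tilde O(\kappa/d))|B|_*$.
- The field $G$ is $\mathcal G$-equivariant. In the expectation of the third term, we may thus replace $B$ by its $\mathcal G$-average. This average is the constant term of $B$, since $B\perp p_k$ for all $k$. The third term therefore contributes $\tilde O(\kappa/d)|B|_*$.

For $t\ge t_0$, put $S(t)=\int_{t_0}^t\kappa^2W^2$. Integrating (16), with (15) and Young's inequality, gives
$$\int_{t_0}^t|B|_*^2\le CS+\tilde O(d^{-12/5}).\tag{18}$$
The equation for $\Delta_i$ and (15) give
$$\dot W\le C\kappa W+C|B|_*+\tilde O(\kappa/d+d^{-17/10}).$$
Hence $W(t_0)\lesssim d^{-11/12}$. Cauchy–Schwarz and (18) then give $W^2\le CtS+\tilde O(d^{-7/5})$, so that
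$$\dot S\le Ct\kappa^2S+\tilde O(d^{-17/5}).$$
Here $\kappa$ is at most $C/(T_1+t)$ plus the integrand of (H4), and that integrand is $\tilde O(1/d)$. Thus $\int_{t_0}^{t^*}t\kappa^2\,dt\le C\delta\log d$, and Grönwall's inequality gives $S\lesssim d^{-12/5}$. By (18), $\int_0^{t^*}|B|_*\lesssim d^{-7/10}$, which improves (H3).

*(c) The diagonal part.* Take $q=p_k$. By Lemma 3(c), $y_k:=\langle F,p_k\rangle=2\mu_k+o(\mu)$. On $\mathcal B$ we have $\nabla p_k(V_i)=2V_{ik}e_k+\tilde O(1/d)$. By (5) and (9), $\mathrm{Av}_{\mathcal B}V_{ik}^2\asymp1/d$ and $\mathrm{Av}_{\mathcal B}V_{ik}^4\le Cd^{-2}$. Equations (7) and (16) now give
$$d^{-1/2}\dot y_k=-4d\,\mathrm{Av}_{\mathcal B}[V_{ik}^2]\,\mu_k+O(s/d)+o(\mu)+O(\sqrt d\,|B|_*).$$
Hence $y=\max_k|y_k|$ satisfies $\mu\le y$ and, almost everywhere,
$$d^{-1/2}\dot y\le-c_0y+C_0s/d+C\sqrt d\,|B|_* .$$
The constants $c_0,C_0$ come only from Lemma 3, from $r_k\le3s$, and from the first bound in (5). They do not depend on $A_0$, and we set $A_0=2C_0/c_0$. Since $|\dot s|\le s/T_1$, integration gives
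$$\int(y-A_0s/d)_+\le Cd^{-1/2}y(0)+C\sqrt d\int|B|_*\le Cd^{-1/6}.$$
This improves (H4).

**Step 6 (Growth of the learned weights).** Let $k$ be active. By (10), (12) and (H2), an escaped unit has $\dot x=(\Psi(1)+o(1))r_k+O(u)$. Units that are not good change $M_k$ by a total of $\tilde O(Dd^{-4}T)$. Therefore
$$\dot M_k=(\Psi(1)+o(1))\,D\phi_kr_k+\epsilon_k,\qquad\int|\epsilon_k|\le d^{-1/2}.\tag{19}$$

Gaussian tail bounds give $\bar\phi(vT_1)=d^{-5/(2v)+o(1)}$, uniformly for $\frac12\le v\le2$. By (13), once $\tau_k\ge(1+C\delta+\delta)T_1$ we have $D\phi_k\ge d^{-1+2\delta}$. A further increase of $\tau_k$ by $\delta T_1$ would then force $M_k>2$ by (19), contradicting $r_k\ge0$. Using (13) again, we obtain a constant $C_1$ with
$$\tau_k\le(1+C_1\delta)T_1,\qquad D\phi_k\le d^{-1+C_1\delta}.\tag{20}$$

Equation (19) also gives $r_k(t)\le r_k(t')+3d^{-3\delta}$ for $t'\le t$. Taking $t'=0$, or averaging over $t'$, we get
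$$r_k\le\min\{1,\tau_k/t\}+3d^{-3\delta}\le2s .\tag{21}$$
For inactive $k$, (20) and (21) hold directly. This improves both upper bounds in (H2).

**Step 7 (The high-degree error).** By definition,
$$h=D\,\mathrm{Av}[o_i\psi_{V_i}]-\sum_k\sigma_kM_k\psi_{e_k}+e^{\lambda t}\sum_ka_k(\psi_{e_k}-\psi_{v_k}).$$
The last sum has norm $\tilde O(d^{-1/4})$. By (S1), we may replace $\psi_{V_i}$ by $\psi_{V_i}-\psi_{V_i^0}$ in the first term. We treat the three kinds of units separately.

- For $\mathcal B$, pair with an arbitrary unit vector of $\mathcal U$ and apply Proposition 4 to that vector. The contribution has norm at most $CD(R^4+d^{-6})\lesssim d^{-1/2}$.
- Units that are not good contribute $\tilde O(Dd^{-4}T)=\tilde O(d^{-3/2})$.
- A good unit in $I_k$ contributes $D/n$ times $\sigma_k(\psi_{V_i}-\psi_{V_i-z_i})+O(\sqrt d)$, where $z_i=V_i-V_{ik}e_k$. Terms of size $O(\sqrt d)$ add up to $\tilde O(Dd^{-9/4}\sqrt d)=\tilde O(d^{-1/4})$.

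Let $J_k\subseteq E_k$ be the set of good units in $I_k$ with $|z_i|>\sqrt d$. For these we linearize in $z_i$, using Lemma 3(a), (12) and $D\,\mathrm{Av}_{E_k}|V_{ik}|\le3$. The total remainder is $\tilde O(d^{-3/10})$. Hence
$$h=\sum_k\sigma_kD\,\mathrm{Av}_{J_k}[\partial_{z_i}\psi_{V_i}]+\tilde O(d^{-1/4})\qquad\text{in }\mathcal H.\tag{22}$$

Consider the off-axis energy
$$\mathcal E=\frac D{2n}\sum_{k\ge1}\ \sum_{i\in I_k\text{ good}}(|z_i|^2-d)_+ .$$
For $i\in J_k$, equations (10) and (12) and $\omega\le0$ give
$$\langle z_i,\dot z_i\rangle\le-\sigma_k\langle h,\partial_{z_i}\psi_{V_i}\rangle+|z_i|\big(\tilde O(d^{-3/5})+Cu\big).$$
Summing, and using (22) and (12), we get
$$\dot{\mathcal E}\le-\|h\|^2+\tilde O(d^{-1/4})\|h\|+\tilde O(d^{-1/5})(d^{-3/5}+u)\le\tilde O(d^{-1/2})+u .$$
Since $\mathcal E(0)=0$, it follows that $\mathcal E\lesssim d^{1/2}$. By Cauchy–Schwarz and (20),
$$\sum_kD\,\mathrm{Av}_{J_k}|z_i|\le\Big(\sum_kD\phi_k\Big)^{1/2}\Big(2\mathcal E+d\sum_kD\phi_k\Big)^{1/2}\lesssim d^{-1/4}.$$
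Thus (22) gives $\|h\|\lesssim d^{-1/4}$, which improves the second part of (H1).

**Step 8 (The residual weights stay positive and become small).** It remains to improve the lower bound in (H2), and to show that $r_k(T)\le d^{-2\delta}$ if $t^*=T$.

*Regime I.* For active $k$, (19) and (20) give
$$\dot r_k\ge d^{-1-8\delta}-d^{-1+C_1\delta}r_k-|\epsilon_k| .$$
Hence $r_k\ge d^{-(8+C_1)\delta}-d^{-1/2}$, which improves (H2) if $A\ge C_1+9$. The bound at time $T$ follows from (21).

*Regime II.* Put $T_0=d/\log^2d$, which is comparable to $\gamma T_1$. Define $\tau_*$ by $D\bar\phi(\tau_*)=1/T_0$, so that $\tau_*=(1+o(1))T_1$. On $(0,2T_1]$, the logarithmic derivative of $\bar\phi$ is comparable to $d/\tau^2$. By (13) and (19), while $\tau_k\le\tau_*$,
$$M_k\le Ce^{-c(\tau_*-\tau_k)/T_0}+Cd^{-1/2}.$$
For a sufficiently large constant $C_2$, we therefore have $r_k\ge\frac12$ until $\tau_k$ reaches $\tau_*-C_2T_0$. Integrating $dt=d\tau_k/r_k$ shows that, unless $t^*$ comes first, this happens at a time
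$$\theta_k=\tau_*/|a_k|+O(T_0)\in[(1-\delta)T_1,(1+2\delta)T_1].$$

When $\tau_k\ge\tau_*$, (13) gives $D\phi_k\ge c/T_0$. Since $M_k\le1$, (19) forces $\tau_k\le\tau_*+CT_0$. Thus $D\phi_k\asymp1/T_0$ for all $t\ge\theta_k$. Dividing (19) by $r_k$ and integrating yields
$$c\,\frac{t-\theta_k}{T_0}-1\le\log\frac1{r_k(t)}\le C\,\frac{t-\theta_k}{T_0}+1 .$$
Recall that $T=(1+A_1\delta)T_1$ and $T_1/T_0=\frac35\log d$. Choose $A_1$ so large that the left side exceeds $2\delta\log d$ at $t=T$. Then choose $A\ge C_1+9$ so large that the right side stays below $(A-1)\delta\log d$ for $t\le T$. This improves (H2).

*Conclusion.* All hypotheses hold strictly at $t^*$, so $t^*=T$. By (17), (H1) and $\|\psi_{e_k}\|^2=\Psi(1)+o(1)<\frac14$,
$$\|F_T\|\le\tfrac12md^{-2\delta}+d^{-1/5}+\tilde O(1/d)\le d^{-\delta}.$$
By (12), the units in $E_k(T)$ lie within angle $\tilde O(d^{-1/5})$ of $\mathbb Rv_k$. Their total weight is
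$$D\,\mathrm{Av}_{E_k}|V_i|=M_k+\tilde O(d^{-1/5})=e^{\lambda T}|a_k|-r_k(T)+\tilde O(d^{-1/5}).$$
For inactive $k$, the set $E_k$ is empty and the same identity holds. This proves Proposition 8. ∎

### A.4 Finite sample consequence

**Proof of Theorem 9.** Intersections of two half-spaces form a class of VC dimension $O(d)$. Apply (F2) to this class, with $g$ a product of two input coordinates or a product of one input coordinate and the noise. Sum over the $O(d^2)$ choices of $g$ and use Markov's inequality. With probability $1-O(d^{-2})$, the sample means of
$$[\langle w',x\rangle]_+1_{\langle w,x\rangle>0}\,x\qquad\text{and}\qquad(y-f^*(x))\,1_{\langle w,x\rangle>0}\,x$$
are within $d^{-9}$ of their expectations, uniformly over unit vectors $w,w'$.

Let $V^{(j)}$ be the $j$-th iterate. Put $U(j\eta)=(1-\eta\lambda)^{-j}V^{(j)}$ and interpolate linearly. By homogeneity, $U$ performs gradient descent without weight decay, with step $\eta/(1-\eta\lambda)$. Its labels are multiplied by
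$$(1-\eta\lambda)^{-j}=e^{\lambda j\eta}(1+O(\eta\lambda)).$$

Let $F_t$ be the residual of $U$ from Definition 7, and suppose that $\|F\|\le d^{2\delta}$ up to time $t\in(j\eta,(j+1)\eta)$. By induction on $j$, all earlier speeds are at most $d^{3\delta}$. Thus $D\,\mathrm{Av}|U_i(j\eta)|\le d^3$ by (S1). The sampling bound then gives
$$\big|\dot U_i(t)+o_i\nabla F_{j\eta}(U_i(j\eta))\big|\le d^{-5},$$
where the gradient at zero is read as zero. In particular, $|\dot U_i(t)|\le d^{3\delta}$, which continues the induction.

Within one step, $F_t$ changes by at most $CDd^{3\delta}\eta$ in norm. If $|U_i(t)|\ge1/d$, the direction of $U_i$ changes by at most $Cd^{1+3\delta}\eta$. By Lemma 3(a),
$$|\dot U_i(t)+o_i\nabla F_t(U_i(t))|\le d^{-5}+\tilde O(d^{-9/2})\le d^{-4}.$$
Hence $U$ is an approximate flow. Apply Proposition 8, multiply by $(1-\eta\lambda)^{T/\eta}=e^{-\lambda T}(1+O(\eta\lambda))$, and use (1). ∎
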